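# A short proof of global convergence for the Liu–Yuan SQP method without a penalty function or a filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Yuan proposed a line search sequential quadratic programming method for equality constrained optimization that uses no penalty function, filter or restoration phase. We give a short, self-contained proof of their global convergence theorem: for every positive tolerance, the method stops at an approximate Karush-Kuhn-Tucker point, an approximate Fritz-John point, or an approximate infeasible stationary point. The assumptions are theirs. The functions are twice continuously differentiable, the objective is bounded below on the iterates, and a level set of the constraint violation is bounded. The Hessian approximations are bounded and uniformly positive definite on the null spaces of the Jacobians, and the normal steps satisfy two standard conditions. The step-size is the largest acceptable one, as their algorithm prescribes. Their upper bounds on two line search parameters are not needed. An example shows that, under the same assumptions, the theorem can fail if backtracking replaces the largest acceptable step-size.

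**Key words:** sequential quadratic programming, penalty-free method, line search, global convergence.

## 1. Introduction

We are concerned with the problem

$$\min\ f(x)\quad \text{s.t.}\quad h(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $h:\Re^n\to\Re^m$ are twice continuously differentiable. A line search sequential quadratic programming (SQP) method obtains a direction $d^k$ from a quadratic programming (QP) model of (1.1) and moves to $x^{k+1}=x^k+\alpha_kd^k$. Traditionally, the step-size $\alpha_k$ is judged by a penalty function.

Fletcher and Leyffer [2] replaced the penalty function by a filter, and convergence proofs for filter methods followed in [1, 3]. Ulbrich and Ulbrich [9] and Gould and Toint [4] gave trust-region methods that need neither device. Liu and Yuan [6] did the same with a line search. Their method accepts a step that sufficiently reduces the constraint violation, or one that sufficiently reduces the objective and keeps the violation under an adaptive ceiling. Related methods were later studied by Shen, Zhang, Wang and Shao [8], Qiu and Chen [7], and Kiessling, Leyffer and Vanaret [5]. These papers analyze different algorithms, and the only proof we know for the method of [6] is the original one.

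The main result of [6] is Theorem 3.8, which asserts finite termination without any constraint qualification. Its proof takes eleven lemmas. The central one, Lemma 3.4, seeks a positive lower bound on all step-sizes through a long case analysis, and it requires two parameters $\xi_1,\xi_2$ to be small in terms of unknown problem constants.

We prove the theorem under the same assumptions (Assumption 3.1 below), for all $\xi_1,\xi_2>0$, with three short lemmas. No uniform lower bound on the step-sizes is needed. If the method never stops, then the violation tends to zero and the step-sizes are summable. Because each step-size is the largest acceptable one, a late iteration can remove only a fraction $O(\alpha_k)$ of the violation. A convergent infinite product then keeps the violation away from zero, which is a contradiction.

Several ingredients are borrowed. The null-space estimates are standard and appear in [6]. Separating the cases of finitely and infinitely many constraint-reducing iterations is usual for filter and funnel methods [3, 4, 5]. The idea of finding an interval of step lengths on which the objective test holds comes from [3] and [6, Lemma 3.4]. Our contribution is the use of maximality in Lemma 3.3 and the contradiction built on it. The local convergence results of [6] are not considered here.

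Section 2 recalls the algorithm and checks that it is well-defined. Section 3 proves the theorem. Section 4, which is not part of the proof, shows that maximality of the step-size cannot simply be dropped.

All norms are Euclidean. We write $v(x)=\|h(x)\|$, $f^k=f(x^k)$, $h^k=h(x^k)$, $v^k=v(x^k)$, $g^k=\nabla f(x^k)$ and $A_k=[\nabla h_1(x^k)\ \dots\ \nabla h_m(x^k)]$.

## 2. The algorithm

**2.1. The QP subproblem.** At $x^k$, a normal step $d_p^k$ is chosen such that, for constants $\kappa_1>0$ and $\kappa_2\in(0,1)$:

**Condition (a).** $\|d_p^k\|\le\kappa_1\|A_kh^k\|$.

**Condition (b).** If $v^k>0$, then $v^k-\|h^k+A_k^Td_p^k\|\ge\kappa_2\|A_kh^k\|^2/v^k$.

Let $B_k$ be a symmetric matrix satisfying, for some $\gamma>0$,

$$d^TB_kd\ge\gamma\|d\|^2\quad\text{whenever } A_k^Td=0. \tag{2.1}$$

The direction $d^k$ is the unique solution of

$$\min\ (g^k)^Td+\tfrac12 d^TB_kd\quad\text{s.t.}\quad A_k^Td=A_k^Td_p^k. \tag{2.2}$$

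With a multiplier $\lambda^k$, it satisfies

$$g^k+A_k\lambda^k=-B_kd^k. \tag{2.3}$$

Put $t^k=d^k-d_p^k$. Since $A_k^Tt^k=0$, multiplying (2.3) by $t^k$ gives

$$\gamma\|t^k\|^2\le(t^k)^TB_kt^k=-(g^k+B_kd_p^k)^Tt^k. \tag{2.4}$$

Let $\phi^k=\|h^k+A_k^Td^k\|-v^k$. Conditions (a)–(b) give $\phi^k\le0$. By Taylor's theorem and the identity $h^k+\alpha A_k^Td^k=(1-\alpha)h^k+\alpha(h^k+A_k^Td^k)$, we have for all $\alpha\in[0,1]$

$$f(x^k+\alpha d^k)-f^k\le\alpha(g^k)^Td^k+M\alpha^2, \tag{2.5}$$

$$(1-2\alpha)v^k-M\alpha^2\le v(x^k+\alpha d^k)\le v^k+\alpha\phi^k+M\alpha^2. \tag{2.6}$$

Here $M$ depends only on bounds for $\|d^k\|$ and for the second derivatives of $f$ and $h$ on the segment $[x^k,x^k+d^k]$.

**2.2. The method of Liu and Yuan.** The method maintains two scalars, $r_k$ and $u^k$; the latter is called $v_{\max}^k$ in [6]. They define the *ceiling*

$$\bar v^k=\begin{cases}\rho_ku^k,&u^k\ne0,\\ +\infty,&u^k=0,\end{cases}\qquad\text{where }\rho_k=\max\{(1+r_k)/2,\ 0.95\}.$$

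**Algorithm 2.1** *([6, Algorithm 2.2])*

**Given** $x^0\in\Re^n$, $\sigma\in(0,1)$ and $\xi_1,\xi_2,\epsilon>0$, set $u^0=0$ and $r_0=0.9$. For $k=0,1,\dots$:

**Compute** $d_p^k$, $d^k$ and $\lambda^k$ as in Section 2.1.

**Stop** if

$$\max\{\|g^k+A_k\lambda^k\|,\ v^k\}\le\epsilon, \tag{2.7}$$

or if

$$v^k>0\quad\text{and}\quad\|A_kh^k\|\le\epsilon\min\{v^k,1\}. \tag{2.8}$$

**Select** $\alpha_k$ as the largest *acceptable* $\alpha\in(0,1]$, and set $x^{k+1}=x^k+\alpha_kd^k$. Here $\alpha$ is acceptable if it satisfies both

$$f(x^k+\alpha d^k)-f^k\le\min\{\sigma\alpha(g^k)^Td^k,\ -\xi_1v(x^k+\alpha d^k)\}, \tag{2.9}$$

$$v(x^k+\alpha d^k)\le\bar v^k, \tag{2.10}$$

or if it satisfies

$$v(x^k+\alpha d^k)-v^k\le\min\{\sigma\alpha\phi^k,\ -\xi_2\alpha^2\|d^k\|^2\}. \tag{2.11}$$

**Update.** Iteration $k$ is *h-type* if $\alpha_k$ satisfies (2.11), and *f-type* otherwise. If it is h-type, set $r_{k+1}=v^{k+1}/v^k$. If in addition $k=0$ or iteration $k-1$ is f-type, perform the *reset* $u^{k+1}=v^k$. A scalar that is not updated keeps its value.

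We have written $v^k>0$ explicitly in (2.8). Without it the method would halt at every feasible point, which is not the intention of [6] (see Case 2 of Lemma 2.5 there). Omitting this requirement, or using a least-squares multiplier in (2.7), can only make the method stop earlier.

**2.3. Well-definedness.**

**Lemma 2.2** *Under Conditions (a)–(b) and (2.1), Algorithm 2.1 is well-defined, and at every iterate*

$$\bar v^k>0\quad\text{and}\quad v^k\le\bar v^k. \tag{2.12}$$

*If $k_0$ is the first h-type iteration, then $\{u^k\}_{k>k_0}$ is positive and nonincreasing, $v^k\le u^k\le v^{k_0}$ for $k>k_0$, and every reset after $k_0$ gives $u^{k+1}\le\rho_ku^k$.*

*Proof.* We use induction, starting from $\bar v^0=+\infty$. Suppose that the method does not stop at $x^k$.

If $v^k>0$, then $A_kh^k\ne0$, so $\phi^k<0$. By (2.6), all small $\alpha>0$ satisfy (2.11). If $v^k=0$, then $d_p^k=0$, and $d^k\neq0$ by (2.3) and the failure of (2.7). Hence $(g^k)^Td^k<0$ by (2.4), while $v(x^k+\alpha d^k)\le M\alpha^2$. So all small $\alpha>0$ satisfy (2.9) and (2.10). In both cases $d^k\ne0$, and the acceptable set is nonempty and closed in $(0,1]$. Thus $\alpha_k$ exists.

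An f-type iteration leaves the ceiling unchanged and preserves (2.12) by (2.10). An h-type iteration has $v^{k+1}<v^k$, so $r_{k+1}\le\rho_{k+1}<1$. It also has $0<v^k\le u^{k+1}$: equality holds at a reset, and otherwise iteration $k-1$ is h-type and $v^k\le\bar v^k\le u^k=u^{k+1}$. Therefore $\bar v^{k+1}>0$ and

$$v^{k+1}=r_{k+1}v^k\le\rho_{k+1}u^{k+1}=\bar v^{k+1}.$$

Finally, $u^{k_0+1}=v^{k_0}$, and a later reset gives $u^{k+1}=v^k\le\bar v^k=\rho_ku^k$. □

## 3. Global convergence

The hypotheses are those of [6, Assumption 3.1].

**Assumption 3.1**

*(A) $f$ and $h$ are twice continuously differentiable on $\Re^n$.*

*(B) $\{f^k\}$ is bounded below and $\{x:v(x)\le\nu_0\}$ is bounded. Here $\nu_0=v^{k_0}$ if $k_0$ is the first h-type iteration, and $\nu_0$ is some positive number if there is no such iteration.*

*(C) There are $\beta,\gamma>0$ such that $\|B_k\|\le\beta$ and (2.1) hold for all $k$.*

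*(D) Conditions (a)–(b) hold for all $k$, with the same $\kappa_1$ and $\kappa_2$.*

In the next two lemmas we suppose that Assumption 3.1 holds and that the algorithm never stops. Constants may depend on the run and on $\epsilon$, but not on $k$.

**Lemma 3.2** *If only finitely many iterations are h-type, then $v^k\to0$. In any case $\{v^k\}$ is bounded, and there are $M>0$ and $c\in(0,1)$ such that, for all $k$, (2.5) and (2.6) hold, $\|d^k\|\le M$, and*

$$\phi^k\le-cv^k, \tag{3.1}$$

$$v^k\le c\ \Longrightarrow\ (g^k)^Td^k\le-c\ \text{ and }\ \|d^k\|\ge c. \tag{3.2}$$

*Proof.* An f-type iteration has $\xi_1v^{k+1}\le f^k-f^{k+1}$. Summing these inequalities proves the first claim. That claim, or Lemma 2.2 if an h-type iteration occurs, gives $v^k\le\nu_0$ for large $k$. Hence $x^k$, $v^k$, $g^k$ and $A_k$ are bounded, and $\|d_p^k\|=O(v^k)$ by Condition (a). By (2.4), $t^k$ is bounded, and so is $d^k$. All the segments $[x^k,x^k+d^k]$ therefore lie in one compact set, and one $M$ serves for every $k$.

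Since (2.8) fails, $\|A_kh^k\|\ge\eta v^k$ with $\eta=\epsilon/\max\{1,\sup_jv^j\}$. Condition (b) then gives $\phi^k\le-\kappa_2\eta^2v^k$.

If $v^k\le\epsilon$, then (2.3) and the failure of (2.7) give $\|d^k\|>\epsilon/\beta$, so $\|t^k\|\ge\epsilon/\beta-O(v^k)$. Also, by (2.4),

$$(g^k)^Td^k\le-\gamma\|t^k\|^2+(g^k)^Td_p^k-(t^k)^TB_kd_p^k\le-\gamma\|t^k\|^2+O(v^k).$$

Thus (3.1) and (3.2) hold for all sufficiently small $c$. □

Part (iii) of the next lemma is the key observation. A small step-size can be maximal only if it is $O(v^k)$ or the step has reached the ceiling.

**Lemma 3.3** *There is a constant $K>1$ such that, for all $k$:*

*(i) $\alpha_k\ge v^k/K$;*

*(ii) if $v^k\le c$ and $0<\alpha\le1/K$, then $f(x^k+\alpha d^k)-f^k\le\sigma\alpha(g^k)^Td^k$;*

*(iii) if $s_k:=\max\{\alpha_k,Kv^k\}<1/K$, then $v(x^k+s_kd^k)\ge\bar v^k$.*

*Proof.* Take $K\ge\sup_kv^k$ so large that

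$$cK\ge\max\{1,\ M/(1-\sigma),\ M+\xi_2M^2,\ \xi_1(1+M)/\sigma\}.$$

(i) We may suppose that $v^k>0$. For $\alpha=v^k/K$, (3.1) gives $\alpha\phi^k\le-cK\alpha^2$. Hence $\alpha\phi^k+M\alpha^2$ is at most $\sigma\alpha\phi^k$, and also at most $-\xi_2M^2\alpha^2$. By (2.6), this $\alpha$ satisfies (2.11).

(ii) This follows from (2.5), because $M\alpha\le(1-\sigma)c\le-(1-\sigma)(g^k)^Td^k$ by (3.2).

(iii) Let $s_k<\alpha\le1/K$. Then $v^k\le\alpha/K\le c$, and (2.6) and (3.2) give

$$\xi_1v(x^k+\alpha d^k)\le\xi_1(v^k+M\alpha^2)\le\xi_1(1+M)\alpha/K\le\sigma c\alpha\le-\sigma\alpha(g^k)^Td^k.$$

Together with (ii), this shows that $\alpha$ satisfies (2.9). But $\alpha>\alpha_k$ is not acceptable, so it violates (2.10). Let $\alpha\downarrow s_k$. □

We can now prove [6, Theorem 3.8], without its restrictions on $\xi_1$ and $\xi_2$.

**Theorem 3.4** *Let Assumption 3.1 hold. For any $\sigma\in(0,1)$ and $\xi_1,\xi_2,\epsilon>0$, Algorithm 2.1 stops after finitely many iterations. Its last iterate $x^k$ is one of the following:*

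*(1) an approximate Karush-Kuhn-Tucker (KKT) point: $v^k\le\epsilon$ and $\|g^k+A_k\lambda^k\|\le\epsilon$;*

*(2) an approximate Fritz-John point, where the constraint gradients are nearly dependent: $v^k\le\epsilon$ and $\|A_kw\|\le\epsilon$ for some unit vector $w$;*

*(3) an approximate infeasible stationary point: $v^k>\epsilon$, $\|\nabla v(x^k)\|\le\epsilon$ and $\|A_kh^k\|\le\epsilon$.*

*Proof.* Test (2.7) gives (1). Test (2.8) gives (2) or (3), since $\nabla v(x^k)=A_kw$ with $w=h^k/v^k$. It remains to prove termination, so suppose that the algorithm never stops. By (2.11) and (3.2),

$$\xi_2c^2\alpha_k^2\le v^k\quad\text{at every h-type iteration with } v^k\le c. \tag{3.3}$$

**Step 1: $v^k\to0$.** By Lemma 3.2, we may assume that infinitely many iterations are h-type. By Lemma 2.2, it suffices to show that $u^k\to0$. Suppose instead that $u^k\ge\nu>0$ for all $k>k_0$.

If $v^k\to0$ along a subsequence of h-type iterations, then $s_k\to0$ along it by (3.3). Lemma 3.3(iii) and (2.6) then give $0.95\nu\le\bar v^k\le v^k+Ms_k^2\to0$, which is impossible. So $v^k\ge\nu'$ at all h-type iterations, for some $\nu'>0$. At these iterations, (2.11), (3.1) and Lemma 3.3(i) yield

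$$v^{k+1}/v^k=r_{k+1}\le1-\sigma c\alpha_k\le1-\sigma c\nu'/K.$$

Consequently $\sup_k\rho_k<1$, and every run of consecutive h-type iterations is finite, since an endless run would drive $v^k$ below $\nu'$. There are thus infinitely many resets. Each one after the first multiplies $u^k$ by at most $\sup_k\rho_k$, contradicting $u^k\ge\nu$.

**Step 2: $\sum_k\alpha_k<\infty$.** For all large $k$, Step 1 and (3.2) give

$$f^{k+1}-f^k\le\sigma\alpha_k(g^k)^Td^k\le-\sigma c\alpha_k.$$

At an f-type iteration, the first inequality is part of (2.9). At an h-type iteration, it follows from Lemma 3.3(ii), because (3.3) forces $\alpha_k\le1/K$ for large $k$. Since $\{f^k\}$ is bounded below, the step-sizes are summable.

**Step 3: the contradiction.** By Steps 1 and 2, $s_k\to0$. Put $L=2+MK$, and let $k$ be so large that $s_k<1/K$ and $L\alpha_k<1$.

If $\alpha_k\ge Kv^k$, then $s_k=\alpha_k$, so $v^{k+1}\ge\bar v^k$ by Lemma 3.3(iii). By (2.12), $v^{k+1}$ is positive and at least $v^k$. If $\alpha_k<Kv^k$, then $v^k>0$, and (2.6) gives $v^{k+1}\ge(1-2\alpha_k-MK\alpha_k)v^k$. In both cases,

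$$v^{k+1}>0\quad\text{and}\quad v^{k+1}\ge(1-L\alpha_k)v^k.$$

Choose $N$ so large that this holds for all $k\ge N-1$ and $L\sum_{k\ge N}\alpha_k\le1/2$. Then, for every $k>N$,

$$v^k\ge v^N\prod_{j=N}^{k-1}(1-L\alpha_j)\ge v^N/2>0,$$

contrary to Step 1. □

## 4. The role of the largest step-size

The algorithm of [6] takes $\alpha_k$ as large as possible, and Lemma 3.3(iii) relies on this. The experiments in [6] instead take the first acceptable value among $1,\tau,\tau^2,\dots$, with $\tau=0.6$. Assumption 3.1 does not guarantee termination of that variant, however small $\xi_1$ and $\xi_2$ are.

**Proposition 4.1** *Let $\sigma\in(0,1/2)$, $0<\xi_1\le1$, $0<\xi_2\le0.16$ and $0<\epsilon\le0.9$. There are a problem, a starting point, normal steps and matrices $B_k$ satisfying Assumption 3.1 for which the backtracking variant with $\tau=0.6$ never stops.*

*Proof.* On $\Re^3$, let

$$f(x)=-x_1,\qquad h(x)=x_3+x_1x_2+\max\{0,\|x\|^2-9\}^3.$$

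The last term makes every level set of $v$ bounded, and it will vanish at all trial points. Put $a_j=\tau^{10+j}<0.01$, $x^0=(0,0,a_0^2)^T$ and $d_p^k=-h^kA_k/\|A_k\|^2$. Define $d^k$ by $A_k^Td^k=-h^k$ and

$$(d_1^k,d_2^k)=\begin{cases}(a_0,\ -\tau^2a_0),&k=0,\\ (1,\ -(1-a_j+\tau^2)),&k=2j,\ j\ge1,\\ (1,\ \tau^2(2-a_j)),&k=2j+1,\ j\ge0.\end{cases}$$

Consider the step-sizes $\alpha_0=1$ and $\alpha_k=a_{\lfloor k/2\rfloor}$ for $k\ge1$. We use the identity

$$h(x^k+\alpha d^k)=(1-\alpha)h^k+\alpha^2d_1^kd_2^k. \tag{4.1}$$

Since $2\sum_ja_j<0.05$, induction gives

$$h^{2j}=a_j^2,\qquad h^{2j+1}=-\tau^2a_j^2,\qquad |x_1^k|\le0.05,\qquad |x_2^k|\le0.07,$$

together with $\|x^k\|\le1$, $\|d^k\|\le2$ and $\|d^0\|\le2a_0$. Thus all trial points lie in the ball of radius $3$, where (4.1) is valid.

We have $A_k=(x_2^k,x_1^k,1)^T$, so Conditions (a)–(b) hold with $\kappa_1=1$ and $\kappa_2=1/2$. With $e_1=(1,0,0)^T$, take the BFGS-type matrix

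$$B_k=I-d^k(d^k)^T/\|d^k\|^2+e_1e_1^T/d_1^k.$$

It is positive definite and $B_kd^k=e_1=-g^k$, so $d^k$ solves (2.2). For $k\ge1$, $d^k$ lies in the compact set $\{d:d_1=1,\ \|d\|\le2\}$. Hence Assumption 3.1 holds.

The stated step-sizes are acceptable. Iteration $2j$ reduces $v$ by $0.64a_j^2$, which is enough for (2.11), and resets $u^{2j+1}=a_j^2$. Iteration $2j+1$ leaves $v$ unchanged and reduces $f$ by $a_j$, so it satisfies (2.9) and (2.10) and is f-type. Throughout, $\rho_k=0.95$.

All earlier trial values are rejected. Indeed, let $k\ge1$, $j=\lfloor k/2\rfloor$ and $a_j/\tau\le\alpha\le1$. Then $u^k=a_j^2/\tau^2$ for even $k$, and $u^k=a_j^2$ for odd $k$. In both cases (4.1) gives

$$v(x^k+\alpha d^k)\ge(1-a_j)u^k>0.95u^k=\bar v^k\ge v^k,$$

so (2.10) and (2.11) both fail.

Finally, (2.8) never holds because $\|A_k\|\ge1$. The vector $(1,0,-x_2^k)^T$ is orthogonal to $A_k$, so $\|g^k+A_k\lambda\|\ge(1+(x_2^k)^2)^{-1/2}>0.9$ for every $\lambda$. Hence (2.7) never holds either. □

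The example also explains why we avoid [6, Lemma 3.4]. The proof of that lemma assumes, as involving no loss of generality, that $u^k$ is at least a fixed positive multiple of $\|d^k\|^2$. In the example $u^k/\|d^k\|^2\to0$, so this bound does not follow from Assumption 3.1 and the acceptance tests alone. Theorem 3.4 establishes the conclusion of [6, Theorem 3.8] without it. The matrices in the example are specially chosen, and we make no claim about the damped BFGS matrices used in the experiments of [6].
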